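\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\Cov}{\mathcal{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The price of strong confidence intervals\\ for explosive autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong confidence intervals cover the true parameter value at all times simultaneously. This note finds how narrow they can be, along the sample path and for almost every coefficient $|\alpha|>1$, in first-order autoregression with IID innovations that have a regular density. When the density is known, simultaneous coverage costs a factor of order $(\ln t)^{1/p}$ in width if the log-density is asymptotic to $-|x|^p$, and a factor $\exp((c+o(1))\sqrt{\ln t})$ for smooth densities with polynomial tails. The constants are found exactly. In the first case I also find the exact constant for intervals that must be valid under every innovation distribution; here the lower bound holds with probability at least the confidence level. On Gaussian data this requirement multiplies the optimal width by $\max(1,|\alpha|/2)$.
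\end{abstract}

\section{Introduction}

Vovk \cite{vovk2007} used nonnegative martingales to construct confidence intervals for the coefficient of the model
\[
  y_t=\alpha y_{t-1}+\epsilon_t,\qquad t=1,2,\ldots,
\]
where $y_0$ is a constant. His innovations $\epsilon_t$ are standard normal. Ours will be IID with a density $f$, and $\Prob_\alpha$ will denote the distribution of the observations.

A \emph{procedure} outputs at each time $t$ an interval $[l_t,u_t]$ that depends measurably on $y_1,\ldots,y_t$. The interval may be unbounded, or empty with width $0$. Fix $\delta\in(0,1)$. The procedure is \emph{strong} if the coverage event
\[
  \Cov_\alpha=\{\alpha\in[l_t,u_t]\text{ for all }t\}
\]
has $\Prob_\alpha$-probability at least $1-\delta$ for every real $\alpha$. (Such intervals are also called confidence sequences \cite{darling}.) It is \emph{distribution-free} if it is strong for every distribution of the IID innovations.

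Vovk isolates a logarithmic term in the width of his intervals as the price of their being strong, and illustrates it in the stationary and unit-root cases. I ask what the lowest possible price is in the explosive case $|\alpha|>1$. There most of the information lies in the last few observations, so no central limit effect hides the shape of $f$.

The price will be measured by the normalized width
\[
  W_t=|y_{t-1}|(u_t-l_t).
\]
Coverage at a single time is possible with constant $W_t$: take the set of $a$ for which $|y_t-ay_{t-1}|$ is at most the $(1-\delta)$-quantile of $|\epsilon_1|$. Vovk's intervals have $W_t$ of order $\sqrt t$ when $|\alpha|>1$.

Call $f=e^{-\psi}$ \emph{regular} if it is positive, $\Expect|\epsilon_1|^\nu<\infty$ for some $\nu>0$, and, for some $K\ge1$,
\begin{equation}\label{eq:regular}
  |\psi(x+z)-\psi(x)|\le K(1+|x|)^K|z|^{1/K}
  \qquad(x\in\mathbb R,\ |z|\le1).
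\end{equation}
Call it \emph{smooth} if, in addition, $\psi\in C^2$ and $\psi''\le\Lambda$ for some $\Lambda>0$. The densities proportional to $e^{-|x|^p}$, $p>0$, are regular. The normal and Student densities are smooth.

Let us say that an upper limit involving $W_t$ has \emph{optimal value} $c(\alpha)$ if both of the following hold.
\begin{itemize}
\item For some strong procedure and every $|\alpha|>1$, the upper limit is at most $c(\alpha)$ almost surely.
\item For every procedure and Lebesgue-almost every $|\alpha|>1$, it is at least $c(\alpha)$ almost surely on $\Cov_\alpha$.
\end{itemize}

For smooth $f$ with $f(x)\asymp(1+|x|)^{-\gamma-1}$, we will see that $\limsup\ln W_t/\sqrt{\ln t}$ has optimal value
\begin{equation}\label{eq:poly}
  \sqrt{\frac{2\ln|\alpha|}{\kappa}},
  \qquad\text{where }\kappa=\min\Bigl(\gamma,\frac{\gamma+1}{2}\Bigr).
\end{equation}
For regular $f$ with $\psi(x)\sim|x|^p$ as $|x|\to\infty$, the optimal value of $\limsup W_t/(\ln t)^{1/p}$ is
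\begin{equation}\label{eq:cp}
  c_p(\alpha)=
  \begin{cases}
    2(1-|\alpha|^{-p})^{1/p}&\text{if }p\ge1,\\
    \bigl(2(1-|\alpha|^{-p})\bigr)^{1/p}&\text{if }p<1\text{ and }|\alpha|^p\le2,\\
    1/w&\text{if }p<1\text{ and }|\alpha|^p>2,
  \end{cases}
\end{equation}
where $w\in(1/2,1)$ solves $w^p-(1-w)^p=1/(|\alpha|^p-1)$. If only distribution-free procedures are allowed, this constant becomes
\begin{equation}\label{eq:cpstar}
  c_p^*(\alpha)=\max\bigl(c_p(\alpha),(|\alpha|^p-1)^{1/p}\bigr),
\end{equation}
with the lower bound now holding with probability at least $1-\delta$. These are Theorems \ref{thm:poly}--\ref{thm:free}. Theorem \ref{thm:lil} gives a law of the iterated logarithm, with the constant determined to within a factor of $2$, for all smooth densities.

\section{Derivation of strong confidence intervals}\label{sec:derivation}

For a candidate value $a$ of the coefficient put
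\[
  r_s(a)=y_s-ay_{s-1},\qquad
  L_t(a)=\prod_{s=1}^t f(r_s(a)),\qquad
  \Gamma_t=\sum_{s=1}^t y_{s-1}^2.
\]
Thus $L_t(a)$ is the density of $(y_1,\ldots,y_t)$ under $\Prob_a$. Each procedure below accepts certain values of $a$ at time $t$ and outputs their closed convex hull.

\subsection{Square roots of likelihood ratios}

Suppose $f$ is smooth, and define
\[
  \rho(h)=\int\sqrt{f(x)f(x-h)}\D x,\qquad
  b(h)=-\ln\rho(h),\qquad
  B_t(h)=\sum_{s=1}^t b(hy_{s-1}).
\]
The Bhattacharyya distance $b$ is continuous, even and nonnegative, with $b(0)=0$. Under $\Prob_a$ the process $\sqrt{L_t(a+h)/L_t(a)}\,e^{B_t(h)}$ is a nonnegative martingale starting from $1$. So is the mixture
\[
  S_t^a=\int\sqrt{\frac{L_t(a+h)}{L_t(a)}}\,e^{B_t(h)}\mu(h)\D h,
\]
where $\mu$ is the probability density
\[
  \mu(h)=\frac1{4|h|\,g(h)\ln^2g(h)},\qquad g(h)=e+\bigl|\ln|h|\bigr|.
\]
Accept $a$ when $S_t^a\le1/\delta$. By Ville's inequality \cite{ville} the resulting \emph{Hellinger intervals} are strong.

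Normalized square roots of likelihood ratios go back to Kakutani \cite{kakutani}. Vovk \cite{vovk2009} uses such bets to discredit one of two forecasters who disagree, which is also their role here. The mixing density is of the type used by Robbins and Siegmund \cite{robbins}. For normal $f$ and normal $\mu$ we would recover the martingales of \cite{vovk2007}.

To bound the width, we first show that $\sqrt b$ is Lipschitz. Smoothness gives $f(x+z)f(x-z)\ge f(x)^2e^{-\Lambda z^2}$. By the Cauchy--Schwarz inequality,
\[
  \rho(h+z)\rho(h-z)\ge\rho(h)^2e^{-\Lambda z^2/2}.
\]
Hence $b(h)-\Lambda h^2/4$ is concave, and for each $h$ there is a $\zeta$ such that
\[
  0\le b(h+z)\le b(h)+\zeta z+\Lambda z^2/4\qquad\text{for all }z.
\]
This forces $\zeta^2\le\Lambda b(h)$, and therefore
\begin{equation}\label{eq:lip}
  \bigl|\sqrt{b(h+z)}-\sqrt{b(h)}\bigr|\le\tfrac12\sqrt\Lambda\,|z|.
\end{equation}

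Suppose $\Gamma_t>0$, put $\eta=(\Lambda\Gamma_t)^{-1/2}$, and let $a$ and $a+h$ be accepted values with $|h|\ge2\eta$. Interchanging them if necessary, assume $L_t(a+h)\ge L_t(a)$. For $|z|\le\eta$ we have
\begin{gather*}
  \sqrt{B_t(h+z)}\ge\sqrt{B_t(h)}-\tfrac12,\qquad \mu(h+z)\ge\mu(h)/3,\\
  \sqrt{L_t(a+h+z)}+\sqrt{L_t(a+h-z)}\ge2e^{-1/4}\sqrt{L_t(a)}.
\end{gather*}
The first inequality follows from (\ref{eq:lip}) and Minkowski's inequality. The second follows from $|h+z|\le\frac32|h|$ and $g(h+z)\le g(h)+\ln2$. The third follows from $(\ln L_t)''\ge-\Lambda\Gamma_t$. Integrating over $|z|\le\eta$ and using $2e^{-1/4}/3>1/2$, we get
\[
  \frac1\delta\ge S_t^a\ge\frac{\eta\mu(h)}2\exp\Bigl(\bigl(\sqrt{B_t(h)}-\tfrac12\bigr)_+^2\Bigr).
\]
So, whatever the data, the difference $h$ of two accepted values satisfies either $|h|\sqrt{\Lambda\Gamma_t}<2$ or
\begin{equation}\label{eq:sure}
  \bigl(\sqrt{B_t(h)}-\tfrac12\bigr)_+^2
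  \le\ln\frac{8|h|\sqrt{\Lambda\Gamma_t}\;g(h)\ln^2g(h)}{\delta}.
\end{equation}

\subsection{Combining the last few p-values}

Let $G(x)=\Prob(|\epsilon_1|\ge x)$. The residual $r_s(a)$ has two natural p-values,
\[
  P_s(a)=G(|r_s(a)|),\qquad
  P_s^*(a)=\frac{\#\{i\le s:|r_i(a)|\ge|r_s(a)|\}}{s}.
\]
The second does not involve $f$; it is a conformal p-value, as in \cite{vng}. We combine the last $m_t=\lceil(\ln t)^{2/3}\rceil$ p-values by Fisher's method. At times $t\le2$ accept everything. At time $t\ge3$, when $2\le m_t\le t$, accept $a$ if
\begin{equation}\label{eq:fisher}
  \Bigl(1-\frac1{m_t}\Bigr)\sum_{j=0}^{m_t-1}\ln\frac1{P_{t-j}(a)}
  \le m_t\ln m_t+\ln\frac{2t\ln^2t}{\delta}.
\end{equation}
This defines the \emph{Fisher intervals}. Replacing $P$ by $P^*$ defines the \emph{rank intervals}.

Under $\Prob_\alpha$ the $P_s(\alpha)$ are independent and uniform, and $\Expect U^{-(1-1/m)}=m$ for uniform $U$. By Markov's inequality, $\alpha$ is rejected at time $t$ with probability at most $\delta/(2t\ln^2t)$. These bounds sum to less than $\delta$, so the Fisher intervals are strong.

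For the rank intervals, break ties among the $|\epsilon_i|$ by auxiliary IID uniform variables. The sequential ranks are then independent, and the $s$th is uniform on $\{1,\ldots,s\}$ \cite{renyi}. Thus the $P_s^*(\alpha)$ are bounded below by independent variables that are stochastically larger than uniform. The same calculation shows that the rank intervals are distribution-free.

In both cases, for accepted $a$ the sum in (\ref{eq:fisher}) is at most $(1+o(1))\ln t$.

\section{Derivation of the lower bound}

From now on $|\alpha|>1$. Constants in almost sure estimates may depend on $\alpha$ and on the sample path.

For any density $f$ with $\Expect|\epsilon_1|^\nu<\infty$ we have, almost surely, $y_t\ne0$ for $t\ge1$ and
\begin{equation}\label{eq:explode}
\begin{gathered}
  \max_{s\le t}|\epsilon_s|=O(t^{1/\nu}),\qquad \alpha^{-t}y_t\to Y\ne0,\\
  \max_{0\le j<t}\Bigl|\frac{y_{t-1-j}}{y_{t-1}}-\alpha^{-j}\Bigr|=O(t^{1/\nu}|\alpha|^{-t}).
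\end{gathered}
\end{equation}
The first claim follows from the Borel--Cantelli lemma. The second holds because $Y=y_0+\sum_s\alpha^{-s}\epsilon_s$ has a density. The third follows from the identity $y_{t-1-j}-\alpha^{-j}y_{t-1}=-\sum_{i=0}^{j-1}\alpha^{i-j}\epsilon_{t-1-i}$.

For the rest of this section $f$ is regular. Fix $\theta\in(0,1]$. Almost surely, uniformly in $0\le H\le t^2$ and $t^\theta\le m\le t$,
\begin{equation}\label{eq:lr}
  \ln\frac{L_t(\alpha+H/y_{t-1})}{L_t(\alpha)}
  =\sum_{j=0}^{m-1}\bigl(\psi(\epsilon_{t-j})-\psi(\epsilon_{t-j}-H\alpha^{-j})\bigr)+o(1).
\end{equation}
Indeed, the exact shift of $\epsilon_{t-j}$ is $Hy_{t-1-j}/y_{t-1}$. Replacing it by $H\alpha^{-j}$ for $j<m$, and by $0$ for $j\ge m$, changes it by at most a power of $t$ times $|\alpha|^{-t^\theta}$. All arguments of $\psi$ are bounded by a power of $t$, so (\ref{eq:regular}) makes the total error $o(1)$.

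This leads us to the overlaps
\[
  \Delta_{\alpha,m}(H)=\int_{\mathbb R^m}\min\Bigl(\prod_{j=0}^{m-1}f(x_j),\prod_{j=0}^{m-1}f(x_j-H\alpha^{-j})\Bigr)\D x
\]
and $\Delta_\alpha(H)=\inf_m\Delta_{\alpha,m}(H)$.

\begin{lemma}\label{lem:lower}
Fix $r>1$ and put $t_k=\lceil k^r\rceil$. For $k\ge2$ let $H_k\in[0,t_k]$ be a measurable function of $y_1,\ldots,y_{t_{k-1}}$. For every procedure and almost every $|\alpha|>1$, almost surely on the event
\[
  \Cov_\alpha\cap\Bigl\{\sum_k\Delta_\alpha(H_k)=\infty\Bigr\}
\]
we have $W_{t_k}\ge H_k-1$ for infinitely many $k$.
\end{lemma}

\begin{proof}
Put $h_k=H_k/y_{t_k-1}$. Let $D_k$ be $[l_{t_k},u_{t_k}]$ extended by $1/|y_{t_k-1}|$ on each side, and let $N(a)$ be the first $k\ge2$ with $a\notin D_k$. Set
\[
  Z_\alpha=\sum_k\mathbf 1\{|h_k|\le1,\ N(\alpha+h_k)=k\}\,
  \frac{L_{t_k}(\alpha+h_k)}{L_{t_k}(\alpha)}.
\]
Write the expectation of the $k$th term as an integral over $y_1,\ldots,y_{t_k}$; the denominator cancels. For fixed data, $\alpha\mapsto\alpha+h_k$ is a translation. Hence, for every $R$,
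\[
  \int_{-R}^R\Expect_\alpha Z_\alpha\D\alpha
  \le\int_{-R-1}^{R+1}\sum_k\Prob_a(N(a)=k)\D a\le2R+2.
\]
So $Z_\alpha<\infty$ almost surely, for almost every $\alpha$.

Suppose that $\Cov_\alpha$ holds and $W_{t_k}<H_k-1$ for all large $k$. Then $\alpha+h_k\notin D_k$ for large $k$. Since $t_k-t_{k-1}\ge t_k^\theta$ eventually, for some $\theta>0$, (\ref{eq:explode}) gives
\[
  |h_k|\le\min\Bigl(1,\min_{2\le i<k}\frac1{|y_{t_i-1}|}\Bigr)
\]
for large $k$. Then $\alpha+h_k\in D_i$ for all $2\le i<k$, so $N(\alpha+h_k)=k$. Now $Z_\alpha<\infty$ and (\ref{eq:lr}) imply $\sum_kX_k<\infty$, where
\[
  X_k=\prod_{0\le j<t_k-t_{k-1}}\frac{f(\epsilon_{t_k-j}-H_k\alpha^{-j})}{f(\epsilon_{t_k-j})}.
\]
The conditional expectation of $\min(1,X_k)$ given $y_1,\ldots,y_{t_{k-1}}$ is at least $\Delta_\alpha(H_k)$. By the conditional Borel--Cantelli lemma \cite{freedman}, a series of adapted $[0,1]$-valued variables and the series of their conditional expectations almost surely converge or diverge together. Hence $\sum_k\Delta_\alpha(H_k)<\infty$.
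\end{proof}

Let $H(t)=o(t)$ be a nonnegative deterministic sequence. Applying the lemma with all rational $r>1$, we find that for almost every $\alpha$,
\begin{equation}\label{eq:criterion}
\begin{gathered}
  \text{if }\limsup_{t\to\infty}\frac{-\ln\Delta_\alpha(H(t))}{\ln t}<1,\text{ then almost surely on }\Cov_\alpha\\
  W_t\ge H(t)-1\text{ infinitely often.}
\end{gathered}
\end{equation}

Shifts smaller than $1$ can be ignored when estimating $\Delta_\alpha$. For $H\ge2$ let $d_H=O(\ln H)$ be the number of $j\ge0$ with $|H\alpha^{-j}|\ge1$. The one-dimensional overlap $\Delta_{\alpha,1}(z)$ is positive and continuous in $z\in\mathbb R$. For $|z|\le1$,
\[
  1-\Delta_{\alpha,1}(z)\le\Expect\min\bigl(1,K(1+|\epsilon_1|)^K|z|^{1/K}\bigr)=O(|z|^{\theta/K}),
\]
where we used $\min(1,x)\le x^\theta$ with $\theta=\min(1,\nu/K)$. The overlap of product measures is at least the product of the overlaps. Therefore
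\begin{equation}\label{eq:trunc}
  \Delta_\alpha(H)\ge\Delta_{\alpha,d_H}(H)\prod_{j\ge d_H}\Delta_{\alpha,1}(H\alpha^{-j})
  \ge C^{-1}\Delta_{\alpha,d_H}(H),
\end{equation}
with $C$ independent of $H$.

Lemma \ref{lem:lower} combines two known ideas. Integrating over the parameter to confine exceptional behaviour to a null set is Le Cam's \cite{lecam}. Summing the errors of two-point tests over successive scales is the method of Duchi and Haque \cite{duchi}. They extend Farrell's \cite{farrell} iterated-logarithm lower bound, up to constant factors, to regular IID models.

\section{Optimal widths}

\subsection{A law of the iterated logarithm}

Let $f$ be smooth, and put
\[
  \beta_\alpha(H)=\sum_{j=0}^\infty b(H\alpha^{-j}),\qquad\beta_\alpha(\infty)=\infty.
\]
We will compare $\beta_\alpha(W_t)$ with $\ln t$. By (\ref{eq:lip}) and Minkowski's inequality, $\sqrt{\beta_\alpha}$ is finite and Lipschitz on $[0,\infty)$. The same two facts and (\ref{eq:explode}) give, almost surely,
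\begin{equation}\label{eq:Bbeta}
  \sup_{0\le H\le t^2}\Bigl|\sqrt{B_t(H/y_{t-1})}-\sqrt{\beta_\alpha(H)}\Bigr|\to0.
\end{equation}
For every $x$, either $|x|$ or $|x-h|$ is at least $|h|/2$. So the Cauchy--Schwarz inequality gives $\rho(h)\le2\sqrt{G(|h|/2)}$, and consequently
\begin{equation}\label{eq:growth}
  b(h)\ge\tfrac\nu2\ln|h|-O(1),\qquad
  \beta_\alpha(H)/\ln H\to\infty\quad(H\to\infty).
\end{equation}

\emph{Upper bound.} Let $h$ be the difference of two values accepted by the Hellinger procedure, and put $H=|hy_{t-1}|$. Since $\beta_\alpha$ is bounded on bounded sets, we may assume $H\ge\max(2,2/\sqrt\Lambda)$, so that (\ref{eq:sure}) applies. We have $\Gamma_t=O(y_{t-1}^2)$ and $g(h)=O(t+\ln H)$. Thus, uniformly in such $h$,
\[
  \bigl(\sqrt{B_t(h)}-\tfrac12\bigr)_+^2\le(1+o(1))\ln t+2\ln H.
\]
The left-hand side is at least $B_t(h)/2-1/4$. Keeping the last $\lceil16/\nu\rceil$ terms of $B_t$ and using (\ref{eq:growth}), we see that it is at least $4\ln H-O(1)$. Hence $H\le t$ for large $t$. Now (\ref{eq:Bbeta}) applies, and (\ref{eq:growth}) lets us absorb the term $2\ln H$. We obtain $\beta_\alpha(H)\le(1+o(1))\ln t$. By continuity the same bound holds for $\beta_\alpha(W_t)$.

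\emph{Lower bound.} Any two densities satisfy $(\int\sqrt{f_0f_1})^2\le2\int\min(f_0,f_1)$, so $\Delta_\alpha(H)\ge\frac12e^{-2\beta_\alpha(H)}$. Fix a rational $c\in(0,1/2)$ and $r>1$ with $2cr<1$. In Lemma \ref{lem:lower} take $H_2=0$, and for $k\ge3$ let $H_k$ be the largest $H\in[0,t_k]$ with
\[
  B_s(H/y_{s-1})\le c\ln t_k,\qquad s=t_{k-1}.
\]
By (\ref{eq:Bbeta}) and (\ref{eq:growth}), $H_k<t_k$ eventually and $\beta_\alpha(H_k)\sim c\ln t_k$. Hence $\sum_k\Delta_\alpha(H_k)=\infty$. Moreover,
\[
  \inf_{H\ge H_k-1}\beta_\alpha(H)\ge(c-o(1))\ln t_k.
\]
To see this, use the Lipschitz property on $[H_k-1,H_k]$, the maximality of $H_k$ on $[H_k,t_k]$, and (\ref{eq:growth}) beyond $t_k$. Applying the lemma and letting $c\uparrow1/2$ completes the proof of the following theorem.

\begin{theorem}\label{thm:lil}
Let $f$ be smooth. For every $|\alpha|>1$, the Hellinger intervals satisfy
\[
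  \limsup_{t\to\infty}\frac{\beta_\alpha(W_t)}{\ln t}\le1\qquad\text{almost surely}.
\]
For every procedure and almost every $|\alpha|>1$, this upper limit is at least $1/2$ almost surely on $\Cov_\alpha$.
\end{theorem}

Since $\ln t\sim\ln\ln\Gamma_t$, this is a law of the iterated logarithm with width measured by the Bhattacharyya distance. We will see after Theorem \ref{thm:exp} that neither constant can be improved over the class of smooth densities.

\subsection{Polynomial tails}

Let $f$ be smooth with $f(x)\asymp(1+|x|)^{-\gamma-1}$, and let $\kappa$ be as in (\ref{eq:poly}). Write
\[
  M=\sum_{j<d_H}\ln|H\alpha^{-j}|\sim\frac{\ln^2H}{2\ln|\alpha|}\qquad(H\to\infty).
\]
As $h\to\infty$,
\[
  \rho(h)=O\Bigl(h^{-(\gamma+1)/2}\int_0^h(1+x)^{-(\gamma+1)/2}\D x+h^{-\gamma}\Bigr)=O(h^{-\kappa}\ln h).
\]
Hence $\beta_\alpha(H)\ge(\kappa-o(1))M$. By Theorem \ref{thm:lil}, the Hellinger intervals have $\limsup\ln W_t/\sqrt{\ln t}$ at most (\ref{eq:poly}).

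For the lower bound, restrict the integral $\Delta_{\alpha,d_H}(H)$ to one of two boxes. The first is the unit cube centred at the point with $x_j=H\alpha^{-j}$ for even $j$ and $x_j=0$ for odd $j$. The even and odd terms of $M$ each sum to $M/2+O(\ln H)$. So on this cube both products are at least $\exp(-(\gamma+1)M/2-O(\ln H))$.

The second box is $\prod_{j<d_H}[0,|H\alpha^{-j}|]$. Its volume is $e^M$, and on it both products are at least $\exp(-(\gamma+1)M-O(\ln H))$. Taking the better box and using (\ref{eq:trunc}), we get
\[
  -\ln\Delta_\alpha(H)\le(\kappa+o(1))M.
\]
Now apply (\ref{eq:criterion}) to $H(t)=\exp(c\sqrt{\ln t})$ for all positive rational $c$. Its condition holds whenever $c$ is less than (\ref{eq:poly}).

\begin{theorem}\label{thm:poly}
If $f$ is smooth and $f(x)\asymp(1+|x|)^{-\gamma-1}$, $\gamma>0$, then $\limsup\ln W_t/\sqrt{\ln t}$ has optimal value (\ref{eq:poly}). It is attained by the Hellinger intervals.
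\end{theorem}

The formula changes at the Cauchy tail, $\gamma=1$. For every $\gamma$ the price is smaller than any power of $t$.

This cannot be achieved by intervals that always contain the least-squares estimate $\hat\alpha_t$. The identity
\[
  y_{t-1}\epsilon_t=\Gamma_t(\hat\alpha_t-\alpha)-\Gamma_{t-1}(\hat\alpha_{t-1}-\alpha)
\]
shows that such intervals have $|\epsilon_t|=O(W_t+W_{t-1})$ on $\Cov_\alpha$. By the second Borel--Cantelli lemma, $\limsup W_t/t^{1/\gamma}=\infty$ almost surely on $\Cov_\alpha$.

\subsection{Tails of exponential type}\label{subsec:exp}

Let $f$ be regular with $\psi(x)\sim|x|^p$, so that $-\ln G(x)\sim x^p$. Put
\[
  q=|\alpha|^{-p},\qquad v=(\alpha^{-j})_{j\ge0},\qquad
  \mathcal B=\Bigl\{x:\sum_{j\ge0}|x_j|^p\le1\Bigr\}.
\]
The optimal width turns out to be given by the longest chord of $\mathcal B$ in the direction $v$.

\begin{lemma}\label{lem:chord}
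The largest $H$ such that $Hv=x-x'$ for some $x,x'\in\mathcal B$ is $c_p(\alpha)$.
\end{lemma}

\begin{proof}
Write $x_j=Hv_js_j$. We may assume $s_j\in[0,1]$, so we need to show that
\[
  \min_s\max\Bigl(\sum_jq^js_j^p,\ \sum_jq^j(1-s_j)^p\Bigr)=c_p(\alpha)^{-p}.
\]
Let $\phi(s)=s^p+(1-s)^p$. The maximum is at least $\frac12\sum_jq^j\phi(s_j)$.

If $p\ge1$, then $\phi\ge2^{1-p}$. The resulting bound $2^{-p}/(1-q)$ is attained at $s_j\equiv1/2$.

If $p<1$, then $\phi\ge1$, which gives the bound $1/(2(1-q))$. When $q\ge1/2$, each $q^j$ is at most the sum of the later terms, so greedy selection produces a subseries summing to half the total. The bound is then attained with $s_j\in\{0,1\}$.

Finally, let $p<1$ and $q<1/2$. The choice $s=(w,0,0,\ldots)$ makes both sums equal to $w^p$. For an arbitrary $s$ we may assume $s_0\ge1/2$ by symmetry. If $s_0\ge w$, the first sum is at least $w^p$. If $s_0<w$, then $\phi(s_0)\ge\phi(w)$, and the maximum is at least $\frac12(\phi(w)+q/(1-q))=w^p$.
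\end{proof}

\emph{Upper bound.} Fix a path satisfying (\ref{eq:explode}). Suppose that along a sequence of times the Fisher procedure accepts $a_t$ and $a_t'$ with
\[
  (a_t'-a_t)y_{t-1}/(\ln t)^{1/p}\to H\in(0,\infty].
\]
Pass to a subsequence along which, for every $j$,
\begin{equation}\label{eq:limits}
  \frac{r_{t-j}(a_t)}{(\ln t)^{1/p}}\to x_j,\qquad
  \frac{r_{t-j}(a_t')}{(\ln t)^{1/p}}\to x_j'
\end{equation}
in $[-\infty,\infty]$. Dividing (\ref{eq:fisher}) by $\ln t$ and using Fatou's lemma gives $x,x'\in\mathcal B$. By (\ref{eq:explode}), $H<\infty$ and $x-x'=Hv$. Hence $H\le c_p(\alpha)$.

\emph{Lower bound.} Let $x,x'\in\mathcal B$ satisfy $x-x'=c_p(\alpha)v$. Restrict $\Delta_{\alpha,d_H}(H)$ to the unit cube centred at $(Hx_j/c_p(\alpha))_{j<d_H}$. For each $\xi>0$ there is a $C_\xi$ such that $\psi(z+z')\le(1+\xi)|z|^p+C_\xi$ whenever $|z'|\le1$. Since $d_H=O(\ln H)$, (\ref{eq:trunc}) gives
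\[
  -\ln\Delta_\alpha(H)\le(1+o(1))\bigl(H/c_p(\alpha)\bigr)^p.
\]
It remains to apply (\ref{eq:criterion}) to $H(t)=c(\ln t)^{1/p}$ for all positive rational $c$.

\begin{theorem}\label{thm:exp}
If $f$ is regular and $\psi(x)\sim|x|^p$ as $|x|\to\infty$, $p>0$, then $\limsup W_t/(\ln t)^{1/p}$ has optimal value $c_p(\alpha)$. It is attained by the Fisher intervals.
\end{theorem}

If $\psi(x)\sim|x/\sigma|^p$, the constant is multiplied by $\sigma$. For $N(0,1)$ innovations the optimal width $u_t-l_t$ is therefore $2\sqrt{2\ln t/\Gamma_t}$. Here $b(h)=h^2/8$, so the constant $1$ in Theorem \ref{thm:lil} cannot be lowered.

For the constant $1/2$, take the smooth density with $\psi(x)=(1+x^2)^{p/2}+\mathrm{const}$, $p<1$. Restricting the integral $\rho(h)$ to $[0,1]$ gives $b(h)\le(\frac12+o(1))|h|^p$ as $|h|\to\infty$. Hence $\beta_\alpha(H)\le(1+o(1))H^p/(2(1-q))$. Since $c_p(\alpha)\le2$, the Fisher intervals satisfy
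\[
  \limsup_{t\to\infty}\frac{\beta_\alpha(W_t)}{\ln t}\le\frac{2^{p-1}}{1-q}.
\]
This is arbitrarily close to $1/2$ for small $p$ and all sufficiently large $|\alpha|$.

\subsection{Unknown distribution of the innovations}

\emph{Upper bounds.} To begin with, let $f$ be any density with $\Expect|\epsilon_1|^\nu<\infty$. We will show that almost surely, uniformly over the values $a$ accepted by the rank procedure,
\begin{equation}\label{eq:capped}
  \sum_{j=0}^{m_t-1}\min\bigl(\ln t,\,-\ln G(|r_{t-j}(a)|-1)\bigr)\le(1+o(1))\ln t.
\end{equation}

Put $H=|(a-\alpha)y_{t-1}|$. If $H>t^{1+1/\nu}$, then (\ref{eq:explode}) gives $|r_{t-j}(a)|/H=|\alpha|^{-j}+o(1)$ uniformly in $j<t$ and in $a$. The last two absolute residuals are then strict records, so $P_t^*(a)=1/t$ and $P_{t-1}^*(a)=1/(t-1)$. For large $t$ all such $a$ are rejected.

So let $H\le t^{1+1/\nu}$. Then $|r_i(a)-\epsilon_i|\le1$ for all but $O(\ln t)$ indices $i\le t$. The variables $G(|\epsilon_i|)$ are IID uniform. Divide $[0,1]$ into $t$ equal cells. The probability that some cell contains more than $\ln t$ of the first $t$ of these variables is at most $t/\lceil\ln t\rceil!$, which is summable. Hence, for large $t$ and all $x$,
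\[
  \#\{i\le t:|\epsilon_i|\ge x\}\le(1+tG(x))\ln t.
\]
It follows that, for $t-m_t<s\le t$,
\[
  P_s^*(a)\le O(\ln t)\bigl(1/t+G(|r_s(a)|-1)\bigr).
\]
Since $m_t\ln\ln t=o(\ln t)$, this proves (\ref{eq:capped}).

By Markov's inequality, $-\ln G(x-1)\ge\nu\ln(1+x)-O(1)$ for $x\ge0$. The function $\min(\ln t,\nu\ln(1+|x|))$ is subadditive in $x$. Adding (\ref{eq:capped}) for two accepted values $a,a'$, and now writing $H=|(a-a')y_{t-1}|$, we obtain
\[
  \sum_{j=0}^{m_t-1}\min\bigl(\ln t,\,\nu\ln(1+H|\alpha|^{-j}/2)\bigr)\le(2+o(1))\ln t.
\]
The left-hand side is nondecreasing in $H$. At $H=\exp(c\sqrt{\ln t})$ it is asymptotic to $\nu c^2\ln t/(2\ln|\alpha|)$, because $m_t/\sqrt{\ln t}\to\infty$. Therefore
\begin{equation}\label{eq:moment}
  \limsup_{t\to\infty}\frac{\ln W_t}{\sqrt{\ln t}}\le2\sqrt{\frac{\ln|\alpha|}{\nu}}.
\end{equation}

Now let $f$ be as in Subsection \ref{subsec:exp}, and repeat the subsequence argument given there. By (\ref{eq:capped}), the limits (\ref{eq:limits}) satisfy $\sum_j\min(1,|x_j|^p)\le1$, and similarly for $x'$. So each of $x,x'$ either lies in $\mathcal B$ or has only one nonzero coordinate. In particular, some coordinate is finite in both, and so $H<\infty$.

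If both lie in $\mathcal B$, then $H\le c_p(\alpha)$. Otherwise, say, $x$ vanishes outside a coordinate $i$. Then $x_j'=-H\alpha^{-j}$ for all $j\ne i$, so $x'\in\mathcal B$ and
\[
  1\ge H^p\sum_{j\ne i}q^j\ge\frac{H^p}{|\alpha|^p-1}.
\]
In either case $H\le c_p^*(\alpha)$.

\emph{Lower bound.} The second term in (\ref{eq:cpstar}) appeared because a single outlier, however large, has rank p-value at least $1/t$. We now show that no distribution-free procedure avoids this term, by contaminating $f$ with rare outliers.

Fix such a procedure, rationals $0<c<c'$ and $\eta\in(0,1/3)$, and an integer $t_0\ge2$. Let $J$ be a bounded Borel set of values $a$ with
\[
  |a|>1,\qquad\frac{(c')^p}{|a|^p-1}\le1-3\eta.
\]
Put $E_a=\Cov_a\cap\{W_t\le c(\ln t)^{1/p}\text{ for all }t\ge t_0\}$. Our aim is to show that
\begin{equation}\label{eq:aim}
  \int_J\Prob_a(\Cov_a\setminus E_a)\D a\ge(1-\delta)|J|,
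\end{equation}
where $|J|$ is the Lebesgue measure of $J$.

For a large integer $n$ set
\[
  H=c'(\ln n)^{1/p},\quad h_t=H/y_{t-1},\quad m=\lceil n^\eta\rceil,\quad
  T_n=\{t:\sqrt n\le t\le n\ln n\}.
\]
Let $\Cov_{a,t}$ be the event that $a$ is covered at all times up to $t$. For $t\in T_n$ let $A_{a,t}$ be the event, determined by $y_1,\ldots,y_{t-1}$, that
\begin{enumerate}
\item[(i)] $\Cov_{a,t-1}$ holds and $W_s\le c(\ln s)^{1/p}$ for $t_0\le s<t$;
\item[(ii)] $|h_t|\max(1,|y_0|,\ldots,|y_{t-m}|)\le1$;
\item[(iii)] $L_{t-1}(a+h_t)\ge n^{-1+2\eta}L_{t-1}(a)$.
\end{enumerate}
For each $a\in J$, as $n\to\infty$,
\begin{equation}\label{eq:Alimit}
  \Prob_a(\Cov_{a,t-1}\setminus A_{a,t})\to\Prob_a(\Cov_a\setminus E_a)
  \qquad\text{uniformly in }t\in T_n.
\end{equation}
Indeed, the events $\Cov_{a,t-1}$ decrease to $\Cov_a$, the events (i) decrease to $E_a$, and (ii) has probability tending to $1$ by (\ref{eq:explode}). For (iii), use (\ref{eq:lr}) with all $t$ terms and remove the term $j=0$, which is exact:
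\[
  \ln\frac{L_{t-1}(a)}{L_{t-1}(a+h_t)}
  =\sum_{j=1}^{t-1}\bigl(\psi(\epsilon_{t-j}-Ha^{-j})-\psi(\epsilon_{t-j})\bigr)+o(1).
\]
Each of the $O(\ln H)$ terms with $|Ha^{-j}|\ge1$ is at most
\[
  (1+\eta)|Ha^{-j}|^p+C_\eta(1+|\epsilon_{t-j}|^p).
\]
All moments of $\epsilon_1$ are finite, so by (\ref{eq:regular}) the absolute values of the other terms have total expectation $O(1)$. The sum is therefore at most $(1+\eta)(1-3\eta)\ln n$ plus a nonnegative variable with expectation $O(\ln\ln n)$. By Markov's inequality (iii) has probability tending to $1$, which proves (\ref{eq:Alimit}).

For $s\ge t_0$, let $D_s$ be $[l_s,u_s]$ extended by $1/|y_{s-1}|$ on each side if $W_s\le c(\ln s)^{1/p}$, and let $D_s$ be empty otherwise. Let $N(a)$ be the first $s\ge t_0$ with $a\notin D_s$. On $A_{a,t}\cap\Cov_{a,t}$, conditions (i) and (ii) give $a+h_t\in D_s$ for $t_0\le s\le t-m$. Also $a+h_t\notin D_t$, because $H>c(\ln t)^{1/p}+1$ for large $n$. Thus
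\[
  t-m<N(a+h_t)\le t\qquad\text{on }A_{a,t}\cap\Cov_{a,t}.
\]

Let $Q_{a,t}$ be the distribution of $(y_1,\ldots,y_t)$ when the coefficient is $a$ and $H$ is added to the $t$th innovation. Its density is $L_{t-1}(a)f(r_t(a+h_t))$. By (iii), on $A_{a,t}$ this is at most $n^{1-2\eta}L_t(a+h_t)$. Let $J'$ be a bounded interval containing $J+[-1,1]$. Translating the parameter as in Lemma \ref{lem:lower}, we get
\begin{align}
  \sum_{t\in T_n}\int_JQ_{a,t}(A_{a,t}\cap\Cov_{a,t})\D a
  &\le n^{1-2\eta}\int_{J'}\sum_t\Prob_a(t-m<N(a)\le t)\D a\notag\\
  &\le n^{1-2\eta}m|J'|=o(n).\label{eq:small}
\end{align}

Finally, consider IID innovations with density $(1-1/n)f(x)+f(x-H)/n$. The first contaminated innovation occurs at time $t$ with probability $\pi_t=n^{-1}(1-1/n)^{t-1}$. Given this, $(y_1,\ldots,y_t)$ has distribution $Q_{a,t}$, which agrees with $\Prob_a$ up to time $t-1$. Since the procedure is distribution-free,
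\begin{align*}
  1-\delta&\le\sum_t\pi_tQ_{a,t}(\Cov_{a,t})\\
  &\le\sum_{t\notin T_n}\pi_t
   +\sum_{t\in T_n}\pi_t\Prob_a(\Cov_{a,t-1}\setminus A_{a,t})
   +\frac1n\sum_{t\in T_n}Q_{a,t}(A_{a,t}\cap\Cov_{a,t}).
\end{align*}
The first sum on the last line tends to $0$. Integrate over $J$ and let $n\to\infty$. Then (\ref{eq:Alimit}), bounded convergence and (\ref{eq:small}) give (\ref{eq:aim}).

As $J$ was arbitrary, $\Prob_a(\Cov_a\setminus E_a)\ge1-\delta$ for almost every admissible $a$. There are only countably many choices of $c,c',\eta,t_0$. Let $t_0\to\infty$, and then let $c\uparrow(|a|^p-1)^{1/p}$; in both limits the events decrease. So with probability at least $1-\delta$, the event $\Cov_a$ holds and $\limsup W_t/(\ln t)^{1/p}\ge(|a|^p-1)^{1/p}$. On $\Cov_a$, Theorem \ref{thm:exp} also supplies the lower bound $c_p(a)$.

\begin{theorem}\label{thm:free}
The rank intervals are distribution-free. For every $|\alpha|>1$ and every density with $\Expect|\epsilon_1|^\nu<\infty$, they satisfy (\ref{eq:moment}) almost surely.

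Suppose that $f$ is regular and $\psi(x)\sim|x|^p$ as $|x|\to\infty$, $p>0$. For every $|\alpha|>1$, the rank intervals satisfy
\[
  \limsup_{t\to\infty}\frac{W_t}{(\ln t)^{1/p}}\le c_p^*(\alpha)\qquad\text{almost surely}.
\]
For every distribution-free procedure and almost every $|\alpha|>1$, with probability at least $1-\delta$ the event $\Cov_\alpha$ holds and this upper limit is at least $c_p^*(\alpha)$.
\end{theorem}

Comparing (\ref{eq:cp}) and (\ref{eq:cpstar}) shows that $c_p^*(\alpha)=c_p(\alpha)$ exactly when $|\alpha|\le2^{\max(1,1/p)}$. In this range a single procedure, which knows neither $p$ nor the scale, matches the best procedure that knows $f$. For $p\ge1$ the ratio $c_p^*(\alpha)/c_p(\alpha)$ is $\max(1,|\alpha|/2)$.

\subsection{Comparison with known results}

The Gaussian upper bound in Theorem \ref{thm:exp} is not new. It follows from the iterated-logarithm boundaries of Robbins and Siegmund \cite{robbins} and Howard et al.\ \cite{howard}, applied to the martingale $\sum_sy_{s-1}\epsilon_s$. Whitehouse, Wu and Ramdas \cite{whitehouse} extend such bounds to more general noise and to vector autoregression, still working with this linear statistic. The remark after Theorem \ref{thm:poly} shows that, for polynomial tails, intervals containing the least-squares estimate lose a power of $t$. Nguyen \cite{nguyen} gives strong confidence sets from plug-in likelihood ratios in general parametric autoregressions, without a theory of their width. I am not aware of earlier lower bounds for strong intervals in the explosive case.

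For a single large sample size, Koul and Pflug \cite{koul} showed that explosive autoregression has a translation-invariant limit experiment that depends on $f$. Relation (\ref{eq:lr}) is a pathwise version of this approximation, allowing growing shifts. They also constructed estimators that adapt to an unknown $f$ in the sense of weak convergence. Theorem \ref{thm:free} shows that, for distribution-free strong intervals and tails of exponential type, full adaptation is possible only up to a threshold in $|\alpha|$.

\section{Numerical values}

Table \ref{tab:constants} evaluates (\ref{eq:cp}) and (\ref{eq:cpstar}). With $f$ known the constant never exceeds $2$, whereas the distribution-free constant is asymptotic to $|\alpha|$ as $|\alpha|\to\infty$.

These are limiting values, not simulation results. The coverage guarantees of Section \ref{sec:derivation} are non-asymptotic, but the lower-order terms in (\ref{eq:fisher}) decay slowly relative to $\ln t$, and I have not tried to tune them.

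\begin{table}[ht]
\centering
\begin{tabular}{c|cc|cc|cc}
\hline
$|\alpha|$&$c_2$&$c_2^*$&$c_1$&$c_1^*$&$c_{1/2}$&$c_{1/2}^*$\\
\hline
$1.5$&$1.491$&$1.491$&$0.667$&$0.667$&$0.135$&$0.135$\\
$2$&$1.732$&$1.732$&$1$&$1$&$0.343$&$0.343$\\
$4$&$1.936$&$3.873$&$1.5$&$3$&$1$&$1$\\
$9$&$1.988$&$8.944$&$1.778$&$8$&$1.204$&$4$\\
\hline
\end{tabular}
\caption{\label{tab:constants}Optimal constants for a known density ($c_p$) and for distribution-free procedures ($c_p^*$).}
\end{table}

\section{Directions of further research}

The results above leave several questions open.
\begin{description}
\item[Unknown polynomial tails.] Letting $\nu\uparrow\gamma$ in (\ref{eq:moment}) gives a constant within a factor of $\sqrt2$ of (\ref{eq:poly}). Can a distribution-free procedure attain (\ref{eq:poly})?
\item[Exceptional coefficients.] The lower bounds allow a null set of values of $\alpha$. It would be interesting to know how much can be gained on such a set and how large its dimension can be.
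\item[Zero medians.] Vovk \cite{vovk2007} suggests assuming only that the innovations have zero conditional medians. The rank intervals rely on exchangeability, and the exact price of validity under his assumption remains to be found.
\end{description}

\begin{thebibliography}{99}
\bibitem{freedman} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1:910--925, 1973.
\end{thebibliography}

\end{document}
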